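\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\id}{id}

\title{Optimal Approximation Rates for AUTM Flows\\ with Three-Parameter Integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AUTM transformation is the time-one map of a scalar differential equation, so it is monotone and is inverted by reversing time.
Its universality theorem allows arbitrary integrands, whereas implementations use three-parameter integrands $av+b+c\sigma(v)$ with a fixed function $\sigma$.
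Compositions of such layers are known to be dense among increasing functions unless $\sigma$ is quadratic.
We determine how many layers are needed.
For every $C^2$ function $\sigma$ that is not a polynomial of degree at most two, and every $r\ge1$, we show that $N$ layers approximate all nondecreasing $C^r$ functions on an interval with uniform error $O(N^{-r})$.
The derivative of the target may vanish, and the order $r$ is not limited by the smoothness of $\sigma$.
The parameters depend continuously on the target, and under this requirement the rate is optimal up to a constant factor.
The same rate holds for autoregressive flows, with a constant independent of the dimension, and no faster dimension-free rate is possible.
For the cubic and sigmoid integrands we also obtain the bound $6/N$ for every continuous nondecreasing self-map of $[0,1]$.
\end{abstract}

\section{Introduction}

Normalizing flows describe a complicated distribution as the image of a simple one under an invertible map.
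In coupling and autoregressive flows, this map is assembled from increasing functions of one variable.
Common choices are monotone networks \cite{naf}, splines \cite{nsf} and integrals of positive functions \cite{sos,umnn}.
Cai, Ji, He, Ye and Xi \cite{autm} proposed the Atomic Unrestricted Time Machine (AUTM), which uses the time-one map of a scalar equation $v'=g(v,t)$.
It needs no constraint on its parameters and has an explicit inverse.

The main theorem of \cite{autm} (Theorem 3 there) states that AUTM maps are dense among increasing continuous functions.
The integrand in its proof contains the target function itself, so the accompanying convergence rate does not bound the size of a model.
The experiments in \cite{autm} use much smaller families, namely
\begin{equation}\label{eq:g}
g_\theta(v)=av+b+c\,\sigma(v),\qquad \theta=(a,b,c)\in\R^3,
\end{equation}
where $\sigma(v)$ is $v^2$, $v^3$ or the logistic sigmoid.
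A recent theorem of Y.~Cai and Duan \cite[Theorem 2.6]{caiduan} settles the qualitative question for these families: compositions of layers are universal exactly when $\sigma$ is not a polynomial of degree at most two.
That theorem gives no bound on the number of layers.
We show that, parameter for parameter, these compositions achieve the same approximation order as monotone splines of arbitrarily high degree.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{Rates of every order.} For every non-quadratic $\sigma\in C^2$, $N$ layers approximate a nondecreasing function with modulus of continuity $\omega$ within $C\omega(1/N)$, and a nondecreasing $C^r$ function within $CN^{-r}$. No lower bound on the derivative of the target is assumed.
\item \textbf{Optimality.} The parameters are chosen continuously in the target, as a conditioner requires. No such choice has a better rate on $C^r$, $r\ge1$.
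\item \textbf{Flows and densities.} The optimal dimension-free rate for autoregressive flows is $N^{-r}$. Densities with conditionals of smoothness $r-1$, possibly vanishing, are approximated in total variation at rate $N^{1-r}$.
\end{itemize}

\section{Background}

We write $x_{1:k}=(x_1,\dots,x_k)$.
Unless a domain is indicated, norms of univariate functions are taken on $[0,1]$.
Table~\ref{tab} compares the closest results.

\begin{table}[ht]
\centering\small
\caption{Approximation of increasing functions by flows of scalar equations.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Reference & Integrand & Conclusion\\
\midrule
D.~Cai et al.\ \cite{autm} & built from the target & density\\
Li, Lin, Shen \cite{lls}; Cheng et al.\ \cite{clls} & ReLU networks & bounds on the time horizon\\
Y.~Cai, Duan \cite{caiduan} & affine, or $\pm\sigma$ & density for non-quadratic $\sigma$\\
This paper & $av+b+c\sigma(v)$ & error $O(N^{-r})$ with $N$ layers\\
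\bottomrule
\end{tabular}
\end{table}

\subsection{Monotone triangular maps}
A continuous map $F:[0,1]^D\to\R^D$ is \emph{monotone triangular} if each $F_k$ depends only on $x_{1:k}$ and is nondecreasing in $x_k$.
Its \emph{sections} are the univariate functions $F_k(x_{1:k-1},\cdot)$.
They form a compact subset of $C[0,1]$.
Autoregressive layers and coupling layers are both of this form.

\subsection{Smoothness classes}
Let $r=l+\alpha$, where $l\ge0$ is an integer and $0<\alpha\le1$, and let $[\,\cdot\,]_\alpha$ denote the H\"older seminorm.
We define
\[
\M^r=\bigl\{\phi\in C^l[0,1]:\ \phi\text{ nondecreasing},\ \ \|\phi^{(j)}\|_\infty\le1\ (0\le j\le l),\ \ [\phi^{(l)}]_\alpha\le1\bigr\}.
\]
By the Arzel\`a--Ascoli theorem, $\M^r$ is compact in $C[0,1]$, and the uniform and $C^l$ topologies agree on it.
For a compact set $\mathcal K\subset C[0,1]$ we put
\[
\omega_{\mathcal K}(h)=\sup\{|\phi(x)-\phi(y)|:\phi\in\mathcal K,\ |x-y|\le h\}.
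\]

\section{AUTM flows with three-parameter integrands}

Throughout, $\sigma:\R\to\R$ is a fixed locally Lipschitz function with the following property.
\begin{enumerate}
\item[(H)] On some open interval, $\sigma$ is $C^2$ and is not a polynomial of degree at most two.
\end{enumerate}
The cubic and the sigmoid satisfy (H).
If $\sigma\in C^2(\R)$ fails (H), then $v'=g_\theta(v)$ is a Riccati equation.
All compositions of layers are then M\"obius maps, and universality fails \cite{caiduan}.

\paragraph{Scalar maps}
A \emph{layer} is the AUTM map
\[
q_\theta:x\mapsto v(1),\qquad v(t)=x+\int_0^t g_\theta(v(\tau))\,d\tau ,
\]
with $g_\theta$ as in \eqref{eq:g}. Its inverse is $q_{-\theta}$.
Every increasing affine map is a layer with $c=0$, and its parameters depend continuously on the map.
For $\Theta=(\theta_1,\dots,\theta_N)\in\R^{3N}$ we set
\[
q_\Theta=q_{\theta_N}\circ\dots\circ q_{\theta_1}.
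\]
This is itself a single AUTM map. Its integrand is $\sum_j\chi_j(t)g_{\theta_j}(v)$, where $\chi_j\ge0$ is continuous, has integral one and is supported in $[\frac{j-1}N,\frac jN]$.

We always require $q_\Theta$ to be defined on $[0,1]$. This is automatic if $\sigma$ is globally Lipschitz.
In our constructions, the trajectories of the layers with $c\ne0$ stay in one fixed compact interval.
Hence $\sigma$ can be made globally Lipschitz outside that interval without changing the approximants on $[0,1]$.

An \emph{$N$-layer selection} on $\mathcal K\subset C[0,1]$ is a continuous map $\Theta:\mathcal K\to\R^{3N}$ such that every $q_{\Theta(\phi)}$ is defined on $[0,1]$.

\paragraph{Autoregressive flows}
An autoregressive layer is a map
\[
y\mapsto\bigl(q_{\theta_1}(y_1),\,q_{\theta_2(y_1)}(y_2),\dots,q_{\theta_D(y_{1:D-1})}(y_D)\bigr)
\]
with continuous conditioners $\theta_k:\R^{k-1}\to\R^3$.
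An \emph{$N$-layer flow} is a composition of $N$ such layers, all with the same ordering of the variables, that is defined on $[0,1]^D$.
As in \cite{autm}, the conditioners are otherwise unrestricted. We count layers, and not the cost of representing the conditioners.

\section{Approximation rates and optimality of AUTM flows}
\label{sec:theory}

This section states the results and describes the construction. All proofs are in Appendix~\ref{app}.
The first theorem is a quantitative form of universality.

\begin{theorem}[Continuous targets]\label{thm:cont}
There is a constant $C=C(\sigma)$ with the following property.
Let $\mathcal K\subset C[0,1]$ be a compact set of nondecreasing functions, not all constant.
For every $N\ge1$ there is an $N$-layer selection on $\mathcal K$ such that
\[
\|q_{\Theta(\phi)}-\phi\|_\infty\le C\,\omega_{\mathcal K}(1/N)\qquad(\phi\in\mathcal K).
\]
\end{theorem}

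An affine layer maps any compact interval onto $[0,1]$, so this contains the density theorem of \cite{autm}.
Our main result shows that the same layers exploit smoothness of every order.

\begin{theorem}[Smooth targets]\label{thm:main}
Let $r>1$. There is a constant $C=C(\sigma,r)$ such that for every $N\ge1$ some $N$-layer selection on $\M^r$ satisfies
\[
\|q_{\Theta(\phi)}-\phi\|_\infty\le CN^{-r},\qquad \|q_{\Theta(\phi)}'-\phi'\|_{1}\le CN^{1-r}\qquad(\phi\in\M^r).
\]
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $r\ge1$. There is a constant $c_r>0$ such that every $N$-layer selection on $\M^r$ satisfies
\[
\sup_{\phi\in\M^r}\|q_{\Theta(\phi)}-\phi\|_\infty\ge c_rN^{-r},\qquad
\sup_{\phi\in\M^r}\|q_{\Theta(\phi)}'-\phi'\|_1\ge c_rN^{1-r}.
\]
\end{theorem}

Continuity of the selection lets us pass to several variables. No regularity beyond continuity is needed in the conditioning variables.

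\begin{theorem}[Optimal dimension-free rate]\label{thm:flow}
Write $\|T-F\|=\max_k\sup_{[0,1]^D}|T_k-F_k|$, and let $r\ge1$ and $N\ge1$.
\begin{enumerate}[(i)]
\item Let $F$ be monotone triangular, with a set of sections $\mathcal K$ that are not all constant. Some $N$-layer flow $T$ satisfies $\|T-F\|\le C(\sigma)\,\omega_{\mathcal K}(1/N)$.
\item If $F$ is monotone triangular with sections in $\M^r$, then some $N$-layer flow $T$ satisfies $\|T-F\|\le C(\sigma,r)N^{-r}$.
\item If $D\ge3N+2$, there is a monotone triangular $F$ with sections in $\M^r$ such that every $N$-layer flow $T$ satisfies $\|T-F\|\ge c_rN^{-r}$.
\end{enumerate}
If $F$ is a coupling layer, the layers in (i) and (ii) can be taken to be coupling layers with the same partition of the variables.
\end{theorem}

\begin{corollary}[Densities]\label{cor:dens}
Let $r>1$, $R\ge1$, and let $\pi(x)=\prod_k\pi_k(x_k\mid x_{1:k-1})$ be a probability density on $[0,1]^D$.
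Suppose that the conditional distribution functions $F_k(x)=\int_0^{x_k}\pi_k(y\mid x_{1:k-1})\,dy$ are continuous, with sections in $R\,\M^r$.
Then some $N$-layer flow $T$ maps $[0,1]^D$ onto itself and satisfies
\[
\Bigl\|\prod_{k=1}^D\partial_kT_k-\pi\Bigr\|_{L^1([0,1]^D)}\le C(\sigma,r)\,R\,D\,N^{1-r}.
\]
The product is the density of $T^{-1}(U)$ for $U$ uniform on the cube.
\end{corollary}

For the cubic and sigmoid integrands there is also a rate that is uniform over all continuous monotone targets with a given range. Here we do not ask for a continuous selection.

\begin{theorem}[Integrands with an inflection point]\label{thm:infl}
Suppose that $\sigma$ is $C^3$ near a point $v_0$ with $\sigma''(v_0)=0\ne\sigma'''(v_0)$.
Then every continuous nondecreasing $\phi$ on $[0,1]$ satisfies
\[
\inf_{\Theta\in\R^{3N}}\|q_\Theta-\phi\|_\infty\le\frac{6\,(\phi(1)-\phi(0))}{N}.
\]
\end{theorem}

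\paragraph{The construction.}
The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item Subtracting a chord from $\sigma$ gives an integrand with two equilibria. A long passage from one to the other is asymptotically a power map, and (H) lets us vary the exponent. Thus five layers give $x\mapsto x^\gamma$, for $\gamma$ near $1$, to any accuracy.
\item In an exponential coordinate, a translation followed by a power map creates one corner. We enter this coordinate once, create $n$ corners, and leave. A piecewise linear map with bounded ratios of adjacent slopes therefore costs $O(n+\log(1/\eps))$ layers at accuracy $\eps$. It is essential that the two terms are added and not multiplied.
\item One global exponential, placed between two piecewise linear maps, acts on $n$ cells with $n$ independent parameters. A bounded number of such rounds prescribes a Taylor polynomial on every cell at once, at total cost $O(n)$.
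\item An adaptive mesh and a small redistribution of the increments of $\phi$ keep all these slope ratios bounded, even where $\phi'$ vanishes.
\end{enumerate}

\medskip\noindent\textit{Remark 1.}
In Theorems~\ref{thm:cont}, \ref{thm:main}, \ref{thm:flow} and Corollary~\ref{cor:dens}, hypothesis (H) is used only in the first step.
That step also works for $\sigma(v)=\max(v,0)$, as we check after Lemma~\ref{lem:power}. These results therefore hold for ReLU too.

\medskip\noindent\textit{Remark 2.}
Without continuity of the selection, no lower bound holds for all $\sigma$.
Enumerate the polynomials $P_j$ with rational coefficients, $P_j(0)=2$ and $P_j'>0$ on $[0,1]$.
Choose smooth functions $\tau_j$ with $\tau_j'>0$ such that $\tau_j(x)=x/2$ and $\tau_j(P_j(x))=1+x/2$ on $[0,1]$.
The time-one map of $1/\tau_j'$ equals $P_j$ on $[0,1]$.
Let $\sigma$ be a smooth function that contains translates of all the functions $1/\tau_j'|_{[0,P_j(1)]}$ on disjoint intervals.
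For this $\sigma$, three layers are already dense.

\section{Related work}

\paragraph{Universality with a fixed nonlinearity.}
Li, Lin and Shen \cite{lls} proved that flows of suitable scalar control families approximate all increasing continuous functions.
Duan and Cai \cite{duancai} showed that affine fields together with $\pm$ReLU suffice in every dimension.
The closest result to ours is that of Cai and Duan \cite{caiduan}, who replace ReLU on the line by any locally Lipschitz function that is not a polynomial of degree at most two.
The qualitative dichotomy is theirs, under a weaker regularity assumption than (H). Our contribution is the rate.
They apply the affine and nonlinear fields one at a time, whereas \eqref{eq:g} combines them in one layer.
The distinction matters for rates: for ReLU, separate flows produce only piecewise linear maps, whose approximation order is at most two.

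\paragraph{Quantitative results for flows.}
The papers \cite{lls,clls} measure complexity by the time horizon, with bounded fields and arbitrarily many switches.
For a scalar ReLU family, Cheng et al.\ \cite{clls} identify the minimal time with the total variation of $\log\phi'$.
We instead count layers and leave the parameters unrestricted.
Geshkovski and Ruiz-Balet \cite{grb} construct piecewise constant controls for neural ODEs through piecewise affine interpolation.
Rates are also known when a single transformation or velocity field is allowed to grow \cite{zm,mrz,bernstein}.
In our setting each scalar layer has three parameters, whatever the accuracy.

\paragraph{Classical tools.}
Theorem~\ref{thm:main} is an analogue, for compositions, of DeVore's theorem on monotone spline approximation \cite{devore}.
The lower bound uses the Borsuk--Ulam method of DeVore, Howard and Micchelli \cite{dhm}.
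The mesh is obtained by the standard equidistribution principle, and its size is controlled by a theorem of Ghisi and Gobbino \cite{gg}.
Building piecewise linear maps from one-corner maps is familiar from \cite{lls,vanilla}.
Power laws for passages near hyperbolic equilibria are classical, as is the piecewise linear limit of log-sum-exp expressions (Maslov dequantization).
The smooth corner in the proof of Theorem~\ref{thm:infl} is a sinh--arcsinh map \cite{jp}.

\section{Summary}
Every $C^2$ function $\sigma$ for which the layers \eqref{eq:g} are universal gives the rate $N^{-r}$ on all monotone $C^r$ targets.
For $r\ge1$ this rate is optimal for continuous selections, and it is the optimal dimension-free rate for autoregressive flows.
The construction uses very large parameters and exact integration, so we make no claim about numerical stability or training.
We also leave open whether discontinuous selections can be faster for the cubic or the sigmoid.

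\appendix
\section{Proofs}\label{app}

\subsection{Conventions}

Let $\HH$ be the group of increasing bi-Lipschitz homeomorphisms of $[0,1]$, with the metric
\[
d(f,\tilde f)=\|f'-\tilde f'\|_1\ \ge\ \|f-\tilde f\|_\infty .
\]
A change of variables gives $d(f\circ u,\tilde f\circ u)=d(f,\tilde f)$ for $u\in\HH$.
If $f'$ has bounded variation, put $\Lambda(f)=\sup|f'|+2\Var(f')$.
For $u,\tilde u\in\HH$ and $\delta=d(u,\tilde u)$ we have
\begin{align*}
d(f\circ u,f\circ\tilde u)&\le\int_0^1|f'(u)-f'(\tilde u)|\,u'\,dx+\delta\sup|f'|\\
&\le\int_0^1\Var\bigl(f';[y-\delta,y+\delta]\cap[0,1]\bigr)\,dy+\delta\sup|f'|\ \le\ \Lambda(f)\,\delta .
\end{align*}
By induction,
\begin{equation}\label{eq:comp}
d(f_m\circ\dots\circ f_1,\ \tilde f_m\circ\dots\circ\tilde f_1)\le\sum_{j=1}^m d(f_j,\tilde f_j)\prod_{i>j}\Lambda(f_i).
\end{equation}
No bound on $\Lambda(\tilde f_i)$ is needed here.
We also use the elementary inequality
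\begin{equation}\label{eq:norm}
\Bigl\|\frac{u}{\|u\|_1}-\frac{w}{\|w\|_1}\Bigr\|_1\le\frac{2\|u-w\|_1}{\|w\|_1}\qquad(u,w\in L^1\setminus\{0\}).
\end{equation}

The \emph{normalization} of an increasing bi-Lipschitz map on a compact interval is the element of $\HH$ obtained by rescaling its domain and range to $[0,1]$ with increasing affine maps.
Normalization respects composition.
For $t,u>0$ let
\[
E_t(x)=\frac{e^{tx}-1}{e^t-1},\qquad
P_{u,t}(x)=E_u\circ E_t^{-1}(x)=\frac{(1+(e^t-1)x)^{u/t}-1}{e^u-1}.
\]
Thus $E_t$ is the normalization of $\exp$ on any interval of length $t$, and $P_{u,t}$ is the normalization of $x\mapsto x^{u/t}$ on any interval $[x_0,x_0e^t]$ with $x_0>0$.
The function $E_t'$ is increasing, with mean $1$ and oscillation $t$. The function $(E_t^{-1})'$ is decreasing and at most $e^t$. Hence
\begin{equation}\label{eq:E}
d(E_t,\id)=d(E_t^{-1},\id)\le t,\qquad\Lambda(E_t)\le1+3t,\qquad\Lambda(E_t^{-1})\le3e^t .
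\end{equation}

In Lemmas~\ref{lem:power}--\ref{lem:par}, the data $t,u,\lambda,\mu$ are continuous functions of a variable $z$ in a compact metric space $Z$, which we usually suppress.
A family $f_z\in\HH$ has an \emph{$(N,\eps)$-realization} if there are an integer $N'\le N$ and a continuous map $\Theta:Z\to\R^{3N'}$ such that, for every $z$,
\[
q_{\Theta(z)}|_{[0,1]}\in\HH\qquad\text{and}\qquad d(q_{\Theta(z)},f_z)\le\eps .
\]
Identity layers ($\theta=0$) can always be appended. Constants $C$ may change from line to line and never depend on $Z$, $n$ or $\eps$.

\subsection{Power maps}

\begin{lemma}\label{lem:power}
Let $M\ge1$ and $|\log(u/t)|\le M$ on $Z$. For every $\eps>0$, the map $P_{u,t}$ has a $(CM,\eps)$-realization, where $C=C(\sigma)$.
\end{lemma}

\begin{proof}
\textbf{A family of chords.}
Inside the interval of (H), take a component of $\{\sigma''\ne0\}$.
If $\sigma''$ were constant on it, the component would be relatively closed, hence the whole interval, contrary to (H).
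So there is an interval $[p,p_1]$ on which $\sigma''$ is nonconstant and has no zero.
Replacing $\sigma$ by $-\sigma$ does not change the set of layers, so we assume $\sigma''<0$ there.
For $p<\zeta<p_1$ put
\[
m(\zeta)=\frac{\sigma(\zeta)-\sigma(p)}{\zeta-p},\qquad
g_\zeta(v)=\sigma(v)-\sigma(p)-m(\zeta)(v-p).
\]
This integrand has the form \eqref{eq:g}. It is positive on $(p,\zeta)$ and vanishes at both ends, with
\[
A_0(\zeta):=g_\zeta'(p)=\sigma'(p)-m(\zeta)>0,\qquad
A_1(\zeta):=-g_\zeta'(\zeta)=m(\zeta)-\sigma'(\zeta)>0 .
\]
The ratio $\beta=A_1/A_0$ is $C^1$.
As $\zeta\downarrow p$, both $A_0$ and $A_1$ are asymptotic to $|\sigma''(p)|(\zeta-p)/2$, so $\beta\to1$.
Moreover $A_0'=-m'=A_1/(\zeta-p)$.
If $\beta$ were constant, we would have $A_0'=A_0/(\zeta-p)$.
Then $A_0$ and $m$ would be affine and $\sigma$ would be quadratic on $[p,p_1]$, a contradiction.

Choose $\zeta_0$ with $\beta'(\zeta_0)\ne0$.
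By the inverse function theorem, there are $c_0>0$ and a continuous function $\zeta(\gamma)$, defined for $|\log\gamma|\le c_0$, such that $\beta(\zeta(\gamma))=\gamma\beta(\zeta_0)$.

\textbf{Five layers.}
Assume first that $\gamma=u/t$ satisfies $|\log\gamma|\le c_0$, and let $\zeta=\zeta(\gamma)$.
For small $\delta>0$ define
\[
T_\zeta=\int_{p+\delta}^{\zeta-\delta}\frac{dv}{g_\zeta(v)},\qquad
X_\zeta(x)=\int_1^x\frac{\delta\,d\xi}{g_\zeta(p+\delta\xi)},\qquad
Y_\zeta(y)=\int_y^1\frac{\delta\,d\xi}{g_\zeta(\zeta-\delta\xi)} .
\]
The travel time from $p+\delta x$ to $\zeta-\delta y$ under $v'=g_\zeta(v)$ is $T_\zeta-X_\zeta(x)+Y_\zeta(y)$.
So the layer with integrand $T_\zeta g_\zeta$ sends $p+\delta x$ to $\zeta-\delta\,Y_\zeta^{-1}(X_\zeta(x))$.
Follow this layer by the translation by $\zeta_0-\zeta$, and then by the layer with integrand $-T_{\zeta_0}g_{\zeta_0}$.
The result sends $p+\delta x$ to $p+\delta\Phi(x)$, where
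\[
\Phi=X_{\zeta_0}^{-1}\circ Y_{\zeta_0}\circ Y_\zeta^{-1}\circ X_\zeta .
\]
As $\delta\to0$,
\[
X_\zeta(x)\to\frac{\log x}{A_0(\zeta)},\qquad Y_\zeta(y)\to-\frac{\log y}{A_1(\zeta)}
\]
in $C^1$ on compact subsets of $(0,\infty)$, uniformly in $\gamma$.
The limits are diffeomorphisms onto $\R$, so the inverses converge in $C^1$ on compact subsets of $\R$.
Therefore $\Phi(x)\to x^{\beta(\zeta)/\beta(\zeta_0)}=x^\gamma$ in $C^1([1,e^{\max_Zt}])$, uniformly on $Z$.

The normalization of $\Phi$ on $[1,e^t]$ thus converges to $P_{u,t}$ in $d$, uniformly on $Z$.
It consists of the three layers above and two affine layers.
For a fixed small $\delta$, all parameters are continuous on $Z$. This is a $(5,\eps)$-realization.

\textbf{General exponents.}
Let $M'=\lceil M/c_0\rceil$ and $t_j=t(u/t)^{j/M'}$.
Then $P_{u,t}=P_{t_{M'},t_{M'-1}}\circ\dots\circ P_{t_1,t_0}$.
Each factor has $\Lambda$ bounded on $Z$ and has five-layer realizations of arbitrary accuracy.
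Now apply \eqref{eq:comp}.
\end{proof}

For ReLU, take $\sigma(v)=-\max(v,0)$, $p=-1$ and $\zeta>0$.
Then $g_\zeta>0$ on $(p,\zeta)$, $A_0=\zeta/(1+\zeta)$ and $A_1=1/(1+\zeta)$.
Hence $\beta=1/\zeta$, and the rest of the proof is unchanged.

\subsection{Piecewise maps}

A vector $\lambda\in(0,\infty)^n$ is \emph{$B$-graded}, where $B\ge1$, if $B^{-1}\le\lambda_{i+1}/\lambda_i\le B$ for all $i<n$.
We write $|\lambda|=\sum_i\lambda_i$ and $\one=(1,\dots,1)$.
The \emph{$\lambda$-cells} are the consecutive subintervals of $[0,1]$ of lengths $\lambda_i/|\lambda|$.
Let $L_{\mu,\lambda}\in\HH$ map each $\lambda$-cell affinely onto the corresponding $\mu$-cell.

\begin{lemma}\label{lem:pl}
Let $\lambda,\mu\in(0,\infty)^n$ be $B$-graded and let $0<\eps\le1$.
Then $L_{\mu,\lambda}$ has a $\bigl(C(n+\log\frac1\eps),\eps\bigr)$-realization, where $C=C(\sigma,B)$.
\end{lemma}

\begin{proof}
\textbf{Factorization into corners.}
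Let $x_1<\dots<x_{n-1}$ be the interior endpoints of the $\lambda$-cells.
Let $\gamma_i\in[B^{-2},B^2]$ be the ratio of the right slope to the left slope of $L_{\mu,\lambda}$ at $x_i$.
Define $U_i\in\HH$ recursively as the piecewise linear map with slope ratio $\gamma_i$ at $\xi_i=U_{i-1}\circ\dots\circ U_1(x_i)$ and no other breakpoint.
Comparing breakpoints and slope ratios gives
\[
L_{\mu,\lambda}=U_{n-1}\circ\dots\circ U_1 .
\]
Also $\Lambda(U_i)\le3B^2$.

\textbf{Smoothing the corners.}
Let $\Psi_\gamma(x)=\log((1+e^x)^\gamma-1)$.
With $y=(1+e^x)^{-1}$, we have $\Psi_\gamma'(x)=\gamma(1-y)/(1-y^\gamma)$, which lies between $1$ and $\gamma$.
Furthermore, $\Psi_\gamma(x)-x\to\log\gamma$ as $x\to-\infty$, and $\Psi_\gamma(x)-\gamma x\to0$ as $x\to+\infty$.
For $\gamma\in[B^{-2},B^2]$ it follows that
\begin{equation}\label{eq:corner}
\int_{-\infty}^0|\Psi_\gamma'-1|+\int_0^\infty|\Psi_\gamma'-\gamma|=|\Psi_\gamma(0)-\log\gamma|+|\Psi_\gamma(0)|\le C .
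\end{equation}
Fix $0<\eta<1$ and set $K_1=1/\eta$.
Given $K_i$, let $\tilde U_i$ be the normalization of $x\mapsto\Psi_{\gamma_i}(K_i(x-\xi_i))$ on $[0,1]$, and let $K_{i+1}$ be the length of the image of this map.
Then $B^{-2}\le K_{i+1}/K_i\le B^2$, so $B^{-2n}\le\eta K_i\le B^{2n}$.
By \eqref{eq:corner} and \eqref{eq:norm},
\[
d(\tilde U_i,U_i)\le C/K_i\le CB^{2n}\eta .
\]
By \eqref{eq:comp} and \eqref{eq:E}, the map
\[
\tilde L=E_\eta\circ\tilde U_{n-1}\circ\dots\circ\tilde U_1\circ E_\eta^{-1}
\]
satisfies $d(\tilde L,L_{\mu,\lambda})\le e^{C_1n}\eta$ for some $C_1=C_1(B)>0$.
Take $\eta=\frac12\eps e^{-C_1n}$.

\textbf{Telescoping.}
Put $t_i=\log(1+e^{K_i(1-\xi_i)})-\log(1+e^{-K_i\xi_i})>0$. Then
\[
E_{K_{i+1}}\circ\tilde U_i=P_{\gamma_it_i,t_i}\circ E_{K_i},
\]
because both sides are the normalization of $x\mapsto(1+e^{K_i(x-\xi_i)})^{\gamma_i}$ on $[0,1]$.
The intermediate exponentials therefore cancel:
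\[
\tilde L=P_{\eta,K_n}\circ P_{\gamma_{n-1}t_{n-1},t_{n-1}}\circ\dots\circ P_{\gamma_1t_1,t_1}\circ P_{K_1,\eta}.
\]
All subscripts are continuous on $Z$.
By Lemma~\ref{lem:power}, each of the $n-1$ inner factors can be realized to any accuracy with $C$ layers.
Each of the two outer factors can be realized to any accuracy with $C(n+\log\frac1\eps)$ layers.
All factors have $\Lambda$ bounded on $Z$, so \eqref{eq:comp} gives a realization of $\tilde L$ with error at most $\eps/2$.
\end{proof}

For $G_1,\dots,G_n\in\HH$, let $\langle G_i\rangle\in\HH$ be the map that preserves each interval $[\frac{i-1}n,\frac in]$ and has normalization $G_i$ on it.

\begin{lemma}\label{lem:par}
Let $J\ge0$. Let $\lambda,\mu$ and $t^j,u^j$ $(1\le j\le J)$ be $B$-graded vectors in $(0,\infty)^n$, with all entries of $t^j$ and $u^j$ at most $B$.
Put
\[
G_i=P_{u_i^J,t_i^J}\circ\dots\circ P_{u_i^1,t_i^1},\qquad
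S=L_{\mu,\one}\circ\langle G_i\rangle\circ L_{\one,\lambda}.
\]
Then $S$ has a $(Cn,e^{-n})$-realization, where $C=C(\sigma,B,J)$.
\end{lemma}

\begin{proof}
Let $t$ be one of the vectors $t^j,u^j$, and put $\hat t_i=e^{t_1+\dots+t_{i-1}}(e^{t_i}-1)$.
The map $E_{|t|}$ sends the $i$th $t$-cell onto the $i$th $\hat t$-cell, with normalization $E_{t_i}$. Hence
\begin{equation}\label{eq:par}
\langle E_{t_i}\rangle=L_{\one,\hat t}\circ E_{|t|}\circ L_{t,\one}.
\end{equation}
Since $t_i\le e^{t_i}-1\le e^Bt_i$, the vector $\hat t$ is $Be^{2B}$-graded.

We have $\langle P_{u_i,t_i}\rangle=\langle E_{u_i}\rangle\circ\langle E_{t_i}\rangle^{-1}$.
By \eqref{eq:par}, $S$ is therefore a composition of $6J+2$ maps.
Each is either a piecewise linear map given by two $Be^{2B}$-graded vectors, or a map $E_T^{\pm1}$ with $0<T\le Bn$.
Each has $\Lambda\le e^{Cn}$.

Each factor also has a $(C(n+\log\frac1\eps),\eps)$-realization for $0<\eps\le1$.
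For the piecewise linear factors this is Lemma~\ref{lem:pl}.
For the others, \eqref{eq:comp} and \eqref{eq:E} give
\[
d(P_{T,\eta T},E_T)\le(1+3T)\eta T,\qquad d(P_{\eta T,T},E_T^{-1})\le\eta T,
\]
and we apply Lemma~\ref{lem:power} with $\eta=\eps/(8B^2n^2)$.
Finally, take $\eps=e^{-C_2n}$ with $C_2=C_2(B,J)$ large, and use \eqref{eq:comp}.
\end{proof}

\subsection{Continuous targets}

The increments of a monotone function need not be graded. The next lemma corrects this without letting errors accumulate.

\begin{lemma}\label{lem:grade}
Let $\delta>0$ and $\Delta\in[0,\infty)^n$, and suppose that $(\Delta_i+\delta)_i$ is $B$-graded.
There is a $12B$-graded vector $\mu\in(0,\infty)^n$, depending continuously on $\Delta$, such that
\[
\Bigl|\sum_{j=1}^i(\mu_j-\Delta_j)\Bigr|\le3\delta\qquad(1\le i\le n).
\]
\end{lemma}

\begin{proof}
Let $e_i=\min(\Delta_i,\delta)$ for $1\le i\le n$, and $e_i=0$ for all other integers $i$. Set
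\[
\tilde e_i=\frac\delta n+\frac13\sum_{m\in\mathbb Z}2^{-|m|}e_{i-m},\qquad\mu_i=\Delta_i-e_i+\tilde e_i .
\]
The weights $\frac132^{-|m|}$ sum to one.
Shifting a window of indices by $m$ changes the sum of the $e_j$ over it by at most $|m|\delta$.
So the partial sums of $\mu-\Delta$ are bounded by $\delta+\frac\delta3\sum_m|m|2^{-|m|}=\frac73\delta$.

The vector $\tilde e$ is $2$-graded, and $e_i/3\le\tilde e_i\le2\delta$.
Since $\mu_i/\tilde e_i=1+(\Delta_i-\delta)_+/\tilde e_i$, the cases $\Delta_i\le\delta$ and $\Delta_i>\delta$ both give
\[
\tfrac12\,(1+\Delta_i/\delta)\le\mu_i/\tilde e_i\le3\,(1+\Delta_i/\delta).
\]
Hence $\mu$ is $12B$-graded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Take $Z=\mathcal K$ and write $\omega=\omega_{\mathcal K}$.
Given $n\ge1$, let $\delta=\omega(1/n)>0$ and $\Delta_i=\phi(\frac in)-\phi(\frac{i-1}n)\in[0,\delta]$.
Lemma~\ref{lem:grade} applies with $B=2$ and gives $\mu$ with $|\mu|\le(n+3)\delta$.
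The function $\phi(0)+|\mu|L_{\mu,\one}$ is within $3\delta$ of $\phi$ at the points $i/n$.
By monotonicity it is within $4\delta$ of $\phi$ everywhere.

Realize $L_{\mu,\one}$ by Lemma~\ref{lem:pl} with $\eps=e^{-n}$, and append the affine layer $y\mapsto\phi(0)+|\mu|y$.
This gives a selection with error at most $6\,\omega(1/n)$ and at most $C_3n$ layers, for an integer $C_3=C_3(\sigma)$.

If $N\ge C_3$, take $n=\lfloor N/C_3\rfloor$. Subadditivity gives $\omega(1/n)\le2C_3\,\omega(1/N)$.
If $N<C_3$, use the single layer $x\mapsto\phi(0)+\omega(1)x$, whose error is at most $\omega(1)\le C_3\,\omega(1/N)$.
\end{proof}

\subsection{Smooth targets}

In this subsection $r>1$ and $s=r-1=J+\alpha$, with $J\ge0$ an integer and $0<\alpha\le1$.
For $\phi\in\M^r$ we write $f=\phi'$.
Then $f\ge0$, $\|f^{(j)}\|_\infty\le1$ for $j\le J$, and $[f^{(J)}]_\alpha\le1$.
The symbol $\asymp$ denotes comparability with constants depending only on $r$.

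We first match Taylor coefficients with $J$ power maps. For $H\ge1$ and $x\ge0$ let
\[
V_{j,\gamma}(x)=\frac{(1+jHx)^\gamma-1}{jH\gamma},\qquad
W_{\boldsymbol\gamma}=V_{J,\gamma_J}\circ\dots\circ V_{1,\gamma_1}.
\]
We always have $W_{\boldsymbol\gamma}(0)=0$ and $W_{\boldsymbol\gamma}'(0)=1$. If $J=0$, then $W_{\boldsymbol\gamma}=\id$.

\begin{lemma}\label{lem:jet}
For every $R>0$ there are $H\ge1$ and a continuous map $\boldsymbol\gamma:[-R,R]^J\to[\frac12,2]^J$ such that $W_{\boldsymbol\gamma(a)}^{(l+1)}(0)=a_l$ for $1\le l\le J$.
\end{lemma}

\begin{proof}
First let $H=1$. At $\boldsymbol\gamma=\one$ every factor is the identity, so at this point
\[
\partial_{\gamma_j}W'_{\boldsymbol\gamma}(x)=\log(1+jx),\qquad
\partial_{\gamma_j}W_{\boldsymbol\gamma}^{(l+1)}(0)=(-1)^{l-1}(l-1)!\,j^{\,l}.
\]
The matrix $(j^{\,l})_{1\le j,l\le J}$ is invertible, by Vandermonde's formula.
The inverse function theorem gives the claim for $a$ in a neighborhood of $0$.
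Passing to general $H$ replaces $W(x)$ by $W(Hx)/H$, which multiplies $W^{(l+1)}(0)$ by $H^l$.
It suffices to take $H$ large.
\end{proof}

To build the mesh we use the following consequence of \cite[Theorem 2.2]{gg}.
\begin{quote}
Let $l\ge1$ be an integer, $0<\alpha\le1$ and $1\le p<\frac{l+\alpha}{l+\alpha-1}$.
If $u\in C^l[0,1]$ satisfies $\|u'\|_\infty\le1$ and $[u^{(l)}]_\alpha\le1$, then $|u|^{1/(l+\alpha)}$ is absolutely continuous, and the $L^p$ norm of its derivative is at most $C(l,\alpha,p)$.
\end{quote}
No sign condition on $u$ is required.

\begin{lemma}\label{lem:mesh}
There are an integer $C_0=C_0(r)$ and a constant $R=R(r)$ with the following property.
Let $m\ge1$ be an integer, $h=1/m$ and $n=C_0m$.
There is a partition $0=x_0<\dots<x_n=1$, depending continuously on $\phi\in\M^r$, such that, with
\[
I_i=[x_{i-1},x_i],\qquad\lambda_i=x_i-x_{i-1},\qquad\rho_i=(f(x_{i-1})+h^s)^{1/s}\ge h,
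\]
the following hold.
\begin{enumerate}[(a)]
\item The vector $\lambda$ is $3$-graded, and $\lambda_i\le h$.
\item On $I_i$ we have $f+h^s\asymp\rho_i^s$.
\item On $I_i$ we have $|f^{(j)}|\le R\,\rho_i^{s-j}(h/\lambda_i)^j$ for $1\le j\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{A weight.}
On $[0,1]$ define
\[
Q_j=|f^{(j)}|+h^{s-j}\quad(0\le j\le J),\qquad
w_j=|f^{(j+1)}|\,Q_j^{\frac1{s-j}-1}\quad(0\le j<J).
\]
Let $w=\sum_{j<J}w_j$, extended by zero to $\R$.
Where $f^{(j)}\ne0$, we have $w_j\le(s-j)\bigl|(|f^{(j)}|^{1/(s-j)})'\bigr|$.
On the zero set of $f^{(j)}$, we have $f^{(j+1)}=0$ almost everywhere.
Apply the quoted theorem with $u=f^{(j)}$, $l=J-j$ and $p=1+1/s$.
It gives $\|w\|_{L^p(\R)}\le C(r)$, uniformly in $h$ and $\phi$.

\textbf{The partition.}
For $x\in[0,1]$ define $\ell(x)>0$ by
\[
\int_{x-\ell(x)}^{x+\ell(x)}(1+w)=h .
\]
No such interval is strictly contained in another, so $\ell$ is $1$-Lipschitz.
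Let $w^*$ be the Hardy--Littlewood maximal function of $w$. Then $h/(2\ell)\le1+w^*$.
Since $p>1$, the maximal inequality gives
\[
\Omega:=\int_0^1\frac{dx}{\ell(x)}\le\frac{C_0m}2=\frac n2
\]
for a suitable integer $C_0(r)$.
Choose the knots so that $\int_{I_i}dx/\ell=\Omega/n\le\frac12$ for every $i$.
For fixed $h$, the function $w|_{[0,1]}\in C[0,1]$ depends continuously on $\phi$. The defining equations for $\ell$ and the knots are strictly monotone, so their solutions are continuous in $\phi$ too.

As $|(\log\ell)'|\le1/\ell$, the oscillation of $\log\ell$ on each cell is at most $\frac12$.
The mean value theorem gives $\xi_i\in I_i$ with $\lambda_i=(\Omega/n)\,\ell(\xi_i)$.
Hence $e^{-1}\le\lambda_{i+1}/\lambda_i\le e$.
Moreover $I_i\subset[\xi_i-\ell(\xi_i),\xi_i+\ell(\xi_i)]$, so
\begin{equation}\label{eq:cell}
\int_{I_i}(1+w)\le h .
\end{equation}
This proves (a).

\textbf{Estimates on a cell.}
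For $j<J$, the Lipschitz function $Q_j^{1/(s-j)}$ is at least $h$, and its derivative is bounded by $w_j$ almost everywhere.
By \eqref{eq:cell}, its oscillation on $I_i$ is at most $h$.
The function $Q_J$ is at least $h^\alpha$, and its oscillation on $I_i$ is at most $\lambda_i^\alpha\le h^\alpha$.
Therefore
\begin{equation}\label{eq:harnack}
\max_{I_i}Q_j\le2^r\min_{I_i}Q_j\qquad(0\le j\le J).
\end{equation}
The case $j=0$ is (b).

For (c), we show by induction that $Q_j\le C\rho_i^{s-j}(h/\lambda_i)^j$ on $I_i$. The case $j=0$ follows from (b).
Assume the bound for some $j<J$.
By \eqref{eq:cell}, there is a point of $I_i$ where $w_j\le h/\lambda_i$.
Since $h/\lambda_i\ge1$, at this point
\[
|f^{(j+1)}|\le\frac h{\lambda_i}\,Q_j^{\frac{s-j-1}{s-j}}\le C\rho_i^{s-j-1}(h/\lambda_i)^{j+1}.
\]
Also $h^{s-j-1}\le\rho_i^{s-j-1}$.
So the bound for $Q_{j+1}$ holds at one point of $I_i$, and \eqref{eq:harnack} extends it to all of $I_i$.
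\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Z=\M^r$, fix $m\ge1$, and use the partition of Lemma~\ref{lem:mesh}.
All numerical data chosen below are continuous in $\phi$.

\textbf{The shape on each cell.}
Let $\kappa_i=h/\rho_i\in(0,1]$, and define
\[
\Gamma_i(y)=\rho_i^{-s}\bigl(f(x_{i-1}+\lambda_iy/\kappa_i)+h^s\bigr),\qquad0\le y\le\kappa_i .
\]
Then $\Gamma_i(0)=1$, and $|\Gamma_i^{(j)}(0)|\le R$ for $1\le j\le J$ by Lemma~\ref{lem:mesh}(c). Moreover
\[
[\Gamma_i^{(J)}]_\alpha\le\rho_i^{-s}(\lambda_i/\kappa_i)^s=(\lambda_i/h)^s\le1 .
\]
Lemma~\ref{lem:jet} gives $H=H(r)$ and exponents $\gamma_{i1},\dots,\gamma_{iJ}\in[\frac12,2]$ such that the corresponding map $W_i$ satisfies $W_i^{(j+1)}(0)=\Gamma_i^{(j)}(0)$ for $0\le j\le J$.
The maps $W_i$ are bounded in $C^{J+2}[0,1]$ by a constant depending only on $r$.
Taylor's formula gives $|\Gamma_i-W_i'|\le C\kappa_i^s$ on $[0,\kappa_i]$.
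Multiplying by $\rho_i^s$, we obtain
\begin{equation}\label{eq:local}
\bigl|f(x)-\rho_i^s\,W_i'\bigl(\kappa_i(x-x_{i-1})/\lambda_i\bigr)\bigr|\le Ch^s\qquad(x\in I_i).
\end{equation}

Let $G_i$ be the normalization of $W_i$ on $[0,\kappa_i]$.
Then $\nu_i(x)=\lambda_i^{-1}G_i'((x-x_{i-1})/\lambda_i)$ is a probability density on $I_i$, and the function subtracted in \eqref{eq:local} equals $c_i\nu_i$ for some $c_i>0$.
Put $\Delta_i=\int_{I_i}f$.
Integrating \eqref{eq:local} gives $|\Delta_i-c_i|\le\|f-c_i\nu_i\|_{L^1(I_i)}\le Ch^r$. Consequently
\begin{equation}\label{eq:shape}
\|f-\Delta_i\nu_i\|_{L^1(I_i)}\le Ch^r .
\end{equation}

\textbf{Grading.}
Put $b_i^0=\kappa_i$ and $b_i^j=V_{j,\gamma_{ij}}(b_i^{j-1})$.
The normalization of $V_{j,\gamma_{ij}}$ on $[0,b_i^{j-1}]$ is $P_{u_i^j,t_i^j}$, where
\[
t_i^j=\log(1+jHb_i^{j-1}),\qquad u_i^j=\gamma_{ij}t_i^j .
\]
So $G_i$ has the form required in Lemma~\ref{lem:par}.
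The partial compositions of $W_i$ fix $0$ and have derivative $\asymp1$ on $[0,1]$.
Hence $b_i^j\asymp\kappa_i$, and $t_i^j\asymp u_i^j\asymp\kappa_i\le1$.
Lemma~\ref{lem:mesh}(b), applied at $x_i$, gives $\rho_{i+1}\asymp\rho_i$.
Thus the vectors $t^j,u^j$ are $C(r)$-graded, with entries at most $C(r)$.

By Lemma~\ref{lem:mesh}(b), $\Delta_i+h^s\lambda_i\asymp\lambda_i\rho_i^s$.
Since $h^s\lambda_i\le h^r$, we get $\Delta_i+h^r\asymp\lambda_i\rho_i^s+h^r$.
So $(\Delta_i+h^r)_i$ is $C(r)$-graded.
Let $\mu$ be given by Lemma~\ref{lem:grade} with $\delta=h^r$.
Then $|\mu|\le4$ and $|\mu_i-\Delta_i|\le6h^r$.

\textbf{Assembly.}
Let $S=L_{\mu,\one}\circ\langle G_i\rangle\circ L_{\one,\lambda}$ and $\psi=\phi(0)+|\mu|S$.
On $I_i$ we have $\psi'=\mu_i\nu_i$.
Lemma~\ref{lem:grade} and \eqref{eq:shape} give
\[
|\psi(x_i)-\phi(x_i)|\le3h^r,\qquad\|\psi'-\phi'\|_{L^1(I_i)}\le Ch^r .
\]
Therefore $\|\psi-\phi\|_\infty\le Ch^r$ and $\|\psi'-\phi'\|_1\le Cnh^r\le Ch^{r-1}$.

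Realize $S$ by Lemma~\ref{lem:par} and append the affine layer $y\mapsto\phi(0)+|\mu|y$.
This adds at most $4e^{-n}\le Ch^r$ to both errors.
It uses at most $C_4m$ layers, where $C_4=C_4(\sigma,r)$.
For $N\ge C_4$, take $m=\lfloor N/C_4\rfloor$.
For $N<C_4$, take $\Theta=0$ and enlarge $C$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=6N$. For $a=(a_0,\dots,a_{3N})\in\R^{3N+1}$ put $p_a(y)=\sum_ja_jy^j$.
If $a$ lies on the unit sphere $\mathbb S^{3N}$, at least $3N$ of the numbers $p_a(1),\dots,p_a(m)$ are nonzero.
By compactness, there is $\tau>0$ such that, for every $a\in\mathbb S^{3N}$, at least $3N$ of them have absolute value at least $\tau$.
For $a\in\R^{3N+1}$ define
\[
z_i(a)=\max\bigl(-1,\min(1,p_a(i)/\tau)\bigr).
\]
These functions are odd and continuous. At each point of the sphere, at least $m/2$ of them equal $\pm1$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ and set
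\[
\phi_a(x)=\frac x2+\eta\,m^{-r}\sum_{i=1}^mz_i(a)\,\chi(mx-i+1).
\]
The summands have disjoint supports and $r\ge1$. So $\phi_a\in\M^r$ for all $a$ if $\eta=\eta(r)>0$ is small.

For any continuous map $\Xi:\mathbb S^{3N}\to\R^{3N}$, the Borsuk--Ulam theorem gives $a\in\mathbb S^{3N}$ with $\Xi(a)=\Xi(-a)$. On the other hand,
\begin{equation}\label{eq:sep}
\|\phi_a-\phi_{-a}\|_\infty=2\eta\,m^{-r}\|\chi\|_\infty,\qquad
\|\phi_a'-\phi_{-a}'\|_1\ge\eta\,m^{1-r}\|\chi'\|_1 .
\end{equation}
Take $\Xi(a)=\Theta(\phi_a)$. Then $\phi_a$ and $\phi_{-a}$ have the same approximant, and the triangle inequality gives both bounds.
\end{proof}

\subsection{Flows and densities}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We first show that a map $T$ on $[0,1]^D$ is an $N$-layer flow if and only if
\begin{equation}\label{eq:T}
T_k(x)=q_{\Theta_k(x_{1:k-1})}(x_k)\qquad(1\le k\le D)
\end{equation}
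for some continuous maps $\Theta_k:[0,1]^{k-1}\to\R^{3N}$.

Given a flow, compose each conditioner with the preceding layers. These are continuous and triangular, so we obtain \eqref{eq:T}.
Conversely, assume \eqref{eq:T}, and let $Y^j(x)$ be the result of applying only the first $j$ scalar layers in each coordinate.
The map $x_{1:k-1}\mapsto Y^{j-1}_{1:k-1}(x)$ is continuous and injective on a cube, so it has a continuous inverse on its compact image.
Compose this inverse with the $j$th block of $\Theta_k$, and extend the result to $\R^{k-1}$ by Tietze's theorem.
These conditioners define an autoregressive layer that takes $Y^{j-1}(x)$ to $Y^j(x)$.

For (i) and (ii), use \eqref{eq:T} with $\Theta_k(x_{1:k-1})=\Theta(F_k(x_{1:k-1},\cdot))$.
Here $\Theta$ is the selection of Theorem~\ref{thm:cont} or Theorem~\ref{thm:main}; for $r=1$ we use Theorem~\ref{thm:cont} with $\mathcal K=\M^1$.
If $F$ is a coupling layer, set $\Theta_k=0$ for the unchanged coordinates. The remaining $\Theta_k$ depend only on those coordinates, so they define coupling layers directly.

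For (iii), use the functions $\phi_a$ from the previous proof. Let $F_k(x)=x_k/2$ for $k<D$, and
\[
F_D(x)=\phi_{a(x)}(x_D),\qquad a(x)=(2x_1-1,\dots,2x_{3N+1}-1).
\]
Write $T$ as in \eqref{eq:T}.
Restrict $\Theta_D$ to the sphere $\{a(x)\in\mathbb S^{3N}\}$, with any remaining conditioning variables set to zero.
This is a continuous map $\Xi:\mathbb S^{3N}\to\R^{3N}$, and the Borsuk--Ulam theorem and \eqref{eq:sep} give the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dens}]
For $N=1$ take the identity.
For $N\ge2$, apply Theorem~\ref{thm:main} with $N-1$ layers to the sections of $F/R$.
Use the last layer to normalize each approximant so that it fixes $0$ and $1$.
This gives a flow $T$ of the form \eqref{eq:T} that maps the cube onto itself.
Each $\tilde\pi_k=\partial_kT_k$ is a probability density in $x_k$, and \eqref{eq:norm} gives
\[
\int_0^1|\tilde\pi_k-\pi_k|\,dx_k\le CRN^{1-r}\qquad\text{for every }x_{1:k-1}.
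\]
Now write
\[
\prod_k\tilde\pi_k-\prod_k\pi_k=\sum_{k=1}^D\Bigl(\prod_{j<k}\pi_j\Bigr)(\tilde\pi_k-\pi_k)\Bigl(\prod_{j>k}\tilde\pi_j\Bigr),
\]
and integrate the absolute value of each term in the order $x_D,\dots,x_1$.
\end{proof}

\subsection{Integrands with an inflection point}

\begin{proof}[Proof of Theorem~\ref{thm:infl}]
Say that an increasing continuous map on an open interval has \emph{cost at most $l$} if, on every compact subinterval, it is a uniform limit of compositions of layers of which at most $l$ have $c\ne0$.
Cost bounds add under composition and are preserved by locally uniform limits.
After merging adjacent affine layers, such a composition has at most $2l+1$ layers.

In the coordinate $v=v_*+\delta y$, the integrands \eqref{eq:g} become all linear combinations of $1$, $y$ and $\sigma(v_*+\delta y)$.
Let $\delta\to0$ and use Taylor's formula.
For $v_*=v_0$, suitable combinations converge in $C^1_{\rm loc}$ to any given multiple of $y^3$.
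For a nearby point $v_*$ with $\sigma''(v_*)\ne0$, suitable combinations converge to any given quadratic polynomial.
The time-one maps of these limiting integrands therefore have cost at most one.

The time-one map of $-y^3/2$ is $A(y)=y/\sqrt{1+y^2}$, which sends $\sinh\xi$ to $\tanh\xi$.
Its inverse, defined on $(-1,1)$, is the time-one map of $y^3/2$.
The time-one map $M_t$ of $t(1-y^2)$ sends $\tanh\xi$ to $\tanh(\xi+t)$.
Hence
\[
A^{-1}\circ M_t\circ A(y)=y\cosh t+\sqrt{1+y^2}\,\sinh t
\]
has cost at most three on $\R$.
Conjugating by dilations and passing to the limit, we find that $y\cosh t+|y|\sinh t$ has cost at most three as well.
This map has one corner, with arbitrary slope ratio $e^{2t}$.
By the factorization at the start of the proof of Lemma~\ref{lem:pl}, every strictly increasing piecewise linear function on $[0,1]$ with $n$ breakpoints is a uniform limit of maps with $6n+1$ layers.

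If $\phi$ is constant, affine layers with slope tending to zero prove the claim.
Otherwise let $n=\lfloor(N-1)/6\rfloor$, so that $n+1\ge N/6$.
Choose $0=x_0<\dots<x_{n+1}=1$ at which $\phi$ takes equally spaced values.
The piecewise linear interpolant at these points is strictly increasing and lies within $(\phi(1)-\phi(0))/(n+1)$ of $\phi$. This gives the stated bound.
\end{proof}

\end{document}
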